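\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cW}{\mathcal W}
\newcommand{\cI}{\mathcal I}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\begin{flushleft}
{\Large\bf Disclosing the vaccination time maximises welfare but can maximise infections under rational social distancing at high infection cost}
\end{flushleft}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
How much people distance during an epidemic depends on what they know about the arrival of a vaccine, and it has been proposed that vaccination schedules should therefore be published early. We examine this proposal in an SIR mean-field game with a perfect vaccine, no discounting, and a convex distancing cost paid by the susceptible. Public news about the vaccination time may be arbitrary, random and gradual. We prove that, in the limit of high infection cost, every Nash equilibrium has the final size and expected welfare of an epidemic in which an \emph{effective} vaccination time is known from the outset. The effective time has the same mean as the true one and is less dispersed in convex order. The error bound is uniform over priors with finite mean, communication policies and equilibria. In this limit, immediate full disclosure is the unique policy that maximises welfare. For quadratic distancing costs and a basic reproduction number above $\sqrt3$, it also \emph{maximises} expected infections whenever the vaccine is sure to arrive before a critical time, and it minimises them whenever the vaccine is sure to arrive later. For quadratic costs and log-concave priors, apart from one borderline case, a single yes-or-no announcement asymptotically minimises infections among all dynamic policies as the reproduction number grows.

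\section*{Introduction}

A vaccine begins to affect an epidemic before the first dose is given. Avoiding infection today is worth more to someone who expects to be protected soon, so beliefs about the vaccine enter the decision to distance. Such decisions are commonly described by coupling the SIR model \cite{KM} to a population of utility-maximising individuals and computing a Nash equilibrium \cite{Reluga,RG}. This has been done for a known vaccination time \cite{Reluga,MT}, for a constant arrival rate \cite{ERT,PT}, and for finitely many possible arrival times \cite{DV}. These studies rely largely on numerical solutions. Exact results include the solution, without a vaccine, of a game in which all compartments pay for distancing, together with its behaviour at high infection cost \cite{Nash}, and the uniqueness of equilibrium in an SI game with a known horizon \cite{OR}.

Schnyder, Molina, Yamamoto and Turner \cite{SMYT} formulated the game for a general distribution of the vaccination time. Their computations showed stronger distancing for earlier and for more sharply peaked distributions, and on this basis they recommended early and clear communication of vaccine schedules.

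However, communication does not change the distribution of the vaccination time. An authority that commits to openness must report late dates as well as early ones. To evaluate the recommendation one has to hold the distribution fixed and vary what the public learns, and when. This is a problem of information design \cite{KG}. Such problems have been studied for warnings and vaccination decisions in epidemics \cite{VGW,LZ}, and for a single agent working on a task of unknown length \cite{ES}. In the distancing game each message changes the epidemic, and with it the effect of all later messages, while the expectation of later messages changes behaviour now. Public information can also lower welfare in games \cite{MS}, so even the sign of the effect is unclear. We know of no earlier result that compares all policies for communicating the vaccination time.

Here we make this comparison in the limit of high infection cost. Our main theorem shows that the effect of any communication policy on welfare and final size is carried by one random variable, an effective vaccination time $\hat T$. It is related to the true time $T$ by
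\[
\E T\ \le_{\rm cx}\ \hat T\ \le_{\rm cx}\ T ,
\]
where $Y\le_{\rm cx}Y'$ means that $\E f(Y)\le \E f(Y')$ for every convex Lipschitz function $f$. A fixed date sits at the left end of this chain and a fully disclosed random date at the right end. Making the date certain and making it known therefore move the outcome in opposite directions. We deduce that full disclosure always maximises welfare in this limit. For quadratic distancing costs we find a critical time that separates the dates for which disclosure is the worst policy for infections from those for which it is the best. For very contagious diseases and log-concave priors we also determine a policy that asymptotically minimises infections.

We keep the idealisations of \cite{SMYT}. Individuals are identical, they know their own health state, and the vaccine protects everyone at once. As in the computations there, the future is not discounted. All messages are public, and the rule that generates them is known and followed. An authority can only disclose the date if it knows it, and we show by example that one with incomplete knowledge may raise welfare by delaying what it knows.

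We first set up the game, then treat a known vaccination time, and then construct the effective time for arbitrary news. The results follow. The longer proofs are in the Supporting Information (SI).

\section*{Methods}

\subsection*{Epidemic dynamics}

Let $R>1$ be the basic reproduction number ($\kappa^*$ in \cite{SMYT}) and let $\alpha$ be the cost of one infection. When $\alpha$ is large the equilibrium epidemic is slow and its prevalence is low. We therefore measure time in units of $\alpha$ recovery times and write the infected fraction as $i=j/\alpha$. With population contact rate $k\in[0,R]$, the SIR equations become
\begin{equation}\label{sir}
\dot s=-ksj,\qquad \frac{\mathrm dj}{\mathrm dt}=\alpha(ks-1)j,\qquad s_0=1-i_0,\quad j_0=\alpha i_0 .
\end{equation}
This change of units involves no approximation. The equations hold until the vaccination time $T$, when all susceptible individuals become immune. The fraction ever infected is $1-s_T$. We will often use
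\begin{equation}\label{mass}
\frac{\mathrm d}{\mathrm dt}(s+i)=-j,\qquad\text{and hence}\qquad \int_0^T j\dd t\le1 .
\end{equation}

A susceptible individual with contact rate $\kappa$ pays $c(\kappa)$ per recovery time. We assume that
\[
c\in C^2[0,R],\qquad c(R)=c'(R)=0,\qquad c''>0\ \text{ on }[0,R].
\]
The \emph{quadratic cost} $c(\kappa)=(R-\kappa)^2$ is the one used in \cite{SMYT}. The letter $C$ denotes positive constants that depend only on $R$ and $c$.

\subsection*{Communication policies and Nash equilibrium}

The vaccination time is a random variable $T>0$ with finite mean. We call its law the \emph{prior}. A \emph{communication policy} is a complete, right-continuous filtration $(\cF_t)_{t\ge0}$, on any probability space carrying $T$, for which $T$ is a stopping time. Here $\cF_t$ is what the public knows at time $t$. The definition includes delayed, noisy and repeated announcements, as well as news that no authority controls.

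A policy is \emph{full disclosure} if $T$ is $\cF_0$-measurable. It is a \emph{single announcement} if it is generated by one real-valued message $\xi$, sent at time zero, and by observing whether the vaccine has arrived. \emph{Silence} is the case of constant $\xi$, which is the setting of \cite{SMYT}.

A strategy is a progressively measurable process with values in $[0,R]$. An individual who uses $\kappa$ while the population uses $k$ is still susceptible with probability $\psi_t$, given the public history, where $\dot\psi=-\kappa j\psi$ and $\psi_0=s_0$. Their utility is
\begin{equation}\label{U}
U(\kappa,k)=-\alpha i_0-\alpha\,\E\int_0^T\psi\,[c(\kappa)+\kappa j]\dd t .
\end{equation}
For silence and quadratic cost this is the undiscounted utility of \cite{SMYT}, including its salvage term, since each infection costs $\alpha$ in total. A strategy $k$ is a \emph{Nash equilibrium} if $U(\kappa,k)\le U(k,k)$ for all $\kappa$. Its \emph{welfare} is $\cW=1+U(k,k)/\alpha$.

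To describe best responses, put
\[
g(x)=\min_{0\le\kappa\le R}\,[c(\kappa)+\kappa x],
\]
and let $K(x)$ be the minimiser. Then $g(0)=0$, $g\le c(0)$ and $g'=K$. The function $K$ is Lipschitz. It is the inverse of $-c'$ on $[0,x_0]$, where $x_0=-c'(0)$, and it vanishes beyond $x_0$.

\begin{lemma}\label{best}
Let $j\ge0$ be continuous and adapted, with $\int_0^Tj\dd t\le1$. There is a unique bounded adapted c\`adl\`ag process $w$ with
\begin{equation}\label{w}
w_t=1-\E\Big[\int_{t\wedge T}^T g(j_uw_u)\dd u\,\Big|\,\cF_t\Big].
\end{equation}
It satisfies $e^{-R}\le w\le1$. Up to null sets, the only best response on $[0,T)$ is $\kappa=K(jw)$, and it gives $1+U/\alpha=s_0\E w_0$.
\end{lemma}

Thus $\alpha w$ is the value of being susceptible rather than infected, and an equilibrium is a solution of \eqref{sir} and \eqref{w} with $k=K(jw)$. We prove the lemma in SI section A. There we also show that an equilibrium exists for every single announcement, including silence and the announcement of $T$ itself. For other policies at finite $\alpha$ we do not assert existence, and we never assume uniqueness. Our estimates hold for every equilibrium.

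\subsection*{High infection cost with known vaccination time}

Strong voluntary distancing tends to hold the effective reproduction number $ks$ near one, an observation we take from \cite{Gans,Rachel}. We use it here only to motivate some definitions. Theorem~\ref{main} will justify them.

If $k=1/s$, then $jw=X(s)$ and $g(jw)=G(s)$, where
\[
X(s)=-c'(1/s),\qquad G(s)=g(X(s)),\qquad 1/R\le s\le1 .
\]
Both functions vanish at $1/R$, and $X'=c''(1/s)/s^2$ and $G'=X'/s$ are positive. For a known date the equations reduce to $\dot s=-X/w$ and $\dot w=G$, with $w_T=1$. These conserve $\phi(s)w$ if $\phi'/\phi=G/X$.

We accordingly set $X(s)=0$ for $s<1/R$ and define
\begin{equation}\label{phi}
\gamma(x)=\int_0^1K(ux)\dd u,\qquad
\phi(s)=\exp\Big(-\int_s^1\gamma(X(u))\dd u\Big),\quad 0\le s\le1 .
\end{equation}
The function $\gamma$ is Lipschitz and $g(x)=x\gamma(x)$. Since $1\le K(X)\le\gamma(X)\le R$, we have $e^{-R}\le\phi\le1$ and $e^{-R}\le\phi'\le R$. For $1/R<s\le1$ let
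\begin{equation}\label{tau}
A(s)=\int_s^1\frac{\mathrm du}{X(u)\phi(u)},\qquad \tau(s)=\phi(s)A(s).
\end{equation}
In the reduced equations, $\tau(s)$ is the known date that leaves a fraction $s$ uninfected.

\begin{lemma}\label{known}
The function $\tau$ is a decreasing bijection from $(1/R,1]$ to $[0,\infty)$. Its inverse $z$ is Lipschitz and satisfies $t\,G(z(t))<1$. The function $W(t)=\phi(z(t))$ is Lipschitz, strictly decreasing and strictly convex.
\end{lemma}

\begin{proof}
Let $D=1/(\phi G)-A$. From $\phi'/\phi=G/X$ we obtain
\[
D'=-\frac{G'}{\phi G^2}<0,\qquad \tau'=-\phi'D .
\]
Hence $D\ge D(1)=1/G(1)>0$. This gives $\tau G<1$ and $\tau'\le-e^{-R}/G(1)$. Since $X(s)\le C(s-1/R)$, both $A$ and $\tau$ diverge at $1/R$. Finally, $W'(t)=-1/D(z(t))$ is bounded, negative and strictly increasing.
\end{proof}

The quantities $z(t)$ and $W(t)$ will be the limiting uninfected fraction and welfare when the vaccine is known to arrive at $t$. For quadratic cost and $s>1/R$,
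\begin{equation}\label{quad}
\begin{gathered}
X=2(R-1/s),\qquad G=R^2-1/s^2,\qquad \phi=\sqrt s\,e^{R(s-1)/2},\\
\tau(s)=\int_s^1\frac{\sqrt{su}\;e^{-R(u-s)/2}}{2(Ru-1)}\dd u .
\end{gathered}
\end{equation}

\subsection*{High infection cost under arbitrary news}

When news arrives, the conserved quantity $\phi(s)w$ becomes a martingale with terminal value $\phi(s_T)$, and $A(s)$ grows at a rate equal to its reciprocal. This suggests a fixed point problem for $Z=A(s_T)$. For $a\ge0$ put
\[
m(a)=\phi(A^{-1}(a)),\qquad h(a)=a\,m(a)=\tau(A^{-1}(a)).
\]
The function $m$ decreases and takes values in $[e^{-R},1]$. By Lemma~\ref{known}, $h$ is an increasing bijection of $[0,\infty)$. Moreover $A^{-1}=z\circ h$ and $m=W\circ h$.

For an integrable stopping time $S$ and a random variable $Z\ge0$, define
\[
\Phi_S(Z)=\int_0^S\frac{\mathrm dt}{\E[m(Z)\mid\cF_t]} .
\]
This map preserves order, and $S\le\Phi_S(Z)\le e^RS$. Conditioning on $\cF_t$ inside the integral gives the conservation law
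\begin{equation}\label{cons}
\E[m(Z)\Phi_S(Z)]=\int_0^\infty\PP(t<S)\dd t=\E S\qquad\text{for every }Z .
\end{equation}
The next proof adapts the observation of Crandall and Tartar \cite{CT} that order preservation and a conservation law together give an $L^1$ estimate.

\begin{lemma}\label{fix}
For integrable $Z_1,Z_2\ge0$,
\begin{equation}\label{stab}
\E|h(Z_1)-h(Z_2)|\le\E|Z_1-\Phi_S(Z_1)|+\E|Z_2-\Phi_S(Z_2)| .
\end{equation}
The map $\Phi_S$ has exactly one fixed point.
\end{lemma}

\begin{proof}
Let $r_n=Z_n-\Phi_S(Z_n)$, $\overline Z=\max(Z_1,Z_2)$ and $\underline Z=\min(Z_1,Z_2)$. Order preservation gives
\[
\overline Z-\Phi_S(\overline Z)\le r_1^++r_2^+,\qquad
\Phi_S(\underline Z)-\underline Z\le r_1^-+r_2^- .
\]
Multiply these by $m(\overline Z)$ and $m(\underline Z)$ respectively, both of which lie in $(0,1]$, and use \eqref{cons}:
\[
\E h(\overline Z)-\E S\le\E(r_1^++r_2^+),\qquad
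\E S-\E h(\underline Z)\le\E(r_1^-+r_2^-).
\]
Their sum is \eqref{stab}. Fixed points are integrable and $h$ is injective, so there is at most one. The iterates of $\Phi_S$ from $Z=0$ increase and are bounded by $e^RS$. By dominated convergence their limit is a fixed point.
\end{proof}

Let $Z$ be the fixed point of $\Phi_T$. We define the \emph{effective vaccination time} as $\hat T=h(Z)$. Equivalently, it is the unique nonnegative solution of
\begin{equation}\label{eff}
\hat T=\int_0^T\frac{W(\hat T)}{M_t}\dd t,\qquad M_t=\E[W(\hat T)\mid\cF_t].
\end{equation}
It is $\cF_T$-measurable and does not depend on $\alpha$ or $i_0$.

The associated limiting epidemic is $\sigma_t=A^{-1}(\int_0^t\mathrm du/M_u)$, with value $\omega_t=M_t/\phi(\sigma_t)$. We have $\sigma_T=z(\hat T)$ and $\omega_T=1$, and the product rule gives $\mathrm d\omega=G(\sigma)\dd t+\mathrm dM/\phi(\sigma)$. Hence, for $t\le T$,
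\begin{equation}\label{limit}
\dot\sigma=-\frac{X(\sigma)}{\omega},\qquad
\omega_t=1-\E\Big[\int_t^TG(\sigma_u)\dd u\,\Big|\,\cF_t\Big].
\end{equation}

\section*{Results}

\subsection*{Withholding information contracts the vaccination time}

Our small parameter is $\delta=\alpha^{-1}\log(1/i_0)$. It measures the length of the initial exponential growth on the slow time scale.

\begin{theorem}\label{main}
Consider any prior with finite mean and any communication policy.

\smallskip\noindent
(a) Suppose that $\alpha\ge3$, $0<i_0\le1/\alpha$ and $\delta\le1/2$. Every Nash equilibrium satisfies
\begin{equation}\label{error}
\E\big|s_T-z(\hat T)\big|+\big|\cW-\E W(\hat T)\big|\le C\sqrt\delta\,\log(1/\delta),
\end{equation}
where $C$ depends only on $R$ and $c$.

\smallskip\noindent
(b) The effective time has mean $\E T$. If $T$ lies in a closed interval $I\subset[0,\infty)$ almost surely, then so does $\hat T$, and
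\begin{equation}\label{cx}
f(\E T)\le\E f(\hat T)\le\E f(T)
\end{equation}
for every convex Lipschitz function $f$ on $I$. If $f$ is strictly convex, the first inequality is an equality exactly when $T$ is constant, and the second exactly under full disclosure. Under full disclosure $\hat T=T$.
\end{theorem}

\begin{proof}
Part (a) is proved in SI section B. For (b), let $\chi$ be bounded and nondecreasing. By \eqref{eff} and Fubini's theorem,
\begin{align}
\E[\chi(\hat T)(T-\hat T)]
&=\int_0^\infty\E\Big[\frac{\mathbf 1_{t<T}}{M_t}\,\chi(\hat T)\big(M_t-W(\hat T)\big)\Big]\dd t\notag\\
&=-\int_0^\infty\E\Big[\frac{\mathbf 1_{t<T}}{M_t}\,
\operatorname{Cov}\big(\chi(\hat T),W(\hat T)\mid\cF_t\big)\Big]\dd t\ \ge\ 0 .\label{cov}
\end{align}
The last step holds because a nondecreasing and a decreasing function of the same variable have nonpositive covariance. Taking $\chi=\pm1$ gives $\E\hat T=\E T$.

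For $f$ convex and Lipschitz on $[0,\infty)$, take $\chi$ to be a bounded choice of subgradient. Then
\begin{equation}\label{tangent}
f(T)\ge f(\hat T)+\chi(\hat T)(T-\hat T),
\end{equation}
and \eqref{cov} gives $\E f(T)\ge\E f(\hat T)$. Choosing $f=\operatorname{dist}(\cdot,I)$ shows that $\hat T\in I$. The same argument then applies to functions defined only on $I$. The first inequality in \eqref{cx} is Jensen's.

Now let $f$ be strictly convex, so that $\chi$ is strictly increasing. Equality on the right of \eqref{cx} forces equality in both \eqref{tangent} and \eqref{cov}. The former gives $\hat T=T$. The latter then shows that, for almost every $t$, the conditional law of $T$ given $\cF_t$ is a point mass on $\{t<T\}$. It is also a point mass on $\{T\le t\}$. Thus $T$ is $\cF_t$-measurable for arbitrarily small $t>0$, and so it is $\cF_0$-measurable. Conversely, under full disclosure $\hat T=T$ solves \eqref{eff}.

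Equality on the left means that $\hat T$ is constant. Then \eqref{eff} gives $T=\hat T$, so $T$ is constant. The converse is a special case of full disclosure.
\end{proof}

Equation \eqref{eff} displays the mechanism. When the vaccine is further away than people think, they overvalue staying healthy and the epidemic advances more slowly. When it is nearer than they think, the reverse happens. The two errors cancel on average when measured on the scale $\tau$.

Convex order is familiar from static persuasion, where a posterior mean is a contraction of the state \cite{GK}. The variable $\hat T$ arises differently, as an equilibrium outcome. For example, it is random under silence whenever $T$ is, although the initial posterior mean is then constant.

We call $\delta\to0$, with $i_0\le1/\alpha$ and $\alpha\ge3$, the \emph{high-cost limit}. By part (a), welfare and expected infections converge in this limit to
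\[
\cW_\infty=\E W(\hat T),\qquad \cI_\infty=1-\E z(\hat T).
\]
A strict inequality between these limits, for two fixed policies, holds between all their equilibria once $\delta$ is small enough.

\subsection*{Full disclosure maximises welfare}

\begin{theorem}\label{welfare}
For every prior with finite mean and every communication policy,
\[
W(\E T)\le\cW_\infty\le\E W(T).
\]
The upper bound is attained by full disclosure and by no other policy. The lower bound is attained only if $T$ is constant. Under the hypotheses of Theorem~\ref{main}(a), no equilibrium of any policy exceeds the welfare of any full-disclosure equilibrium by more than $C\sqrt\delta\log(1/\delta)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{known} we may take $f=W$ in Theorem~\ref{main}(b). For the last claim apply \eqref{error} to both equilibria.
\end{proof}

The lower bound says that the population prefers a random date to a fixed date with the same mean, even if it is told nothing. The upper bound is not a consequence of a general principle that more information is better, because that principle fails in this game.

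\begin{proposition}\label{partial}
For quadratic cost and every $R>1$, there are a prior on three dates, a binary signal about $T$ and a time $a>0$ such that publishing the signal at time $a$ gives strictly larger $\cW_\infty$ than publishing it at time zero.
\end{proposition}

The construction is in SI section D.

\subsection*{Full disclosure can maximise infections}

For infections the relevant curvature is that of $z$, which can change sign.

\begin{theorem}\label{infect}
Let the cost be quadratic. There is a finite critical time $T_c\ge0$, positive exactly when $R>\sqrt3$, such that $z$ is strictly concave on $[0,T_c]$ and strictly convex on $[T_c,\infty)$. For any prior with finite mean the following hold.

\smallskip\noindent
(a) If $T\le T_c$ almost surely, then every policy satisfies
\[
1-z(\E T)\le\cI_\infty\le1-\E z(T).
\]
Full disclosure gives strictly larger $\cI_\infty$ than every other policy.

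\smallskip\noindent
(b) If $T\ge T_c$ almost surely, both inequalities are reversed. Full disclosure gives strictly smaller $\cI_\infty$ than every other policy.

\smallskip\noindent
(c) Suppose that $\{T\le T_c\}$ has positive probability and that $T$ is not almost surely constant on it. Consider the single announcement that states $T$ when $T>T_c$, and otherwise states only that $T\le T_c$. It gives strictly smaller $\cI_\infty$ than full disclosure.
\end{theorem}

\begin{proof}
The shape of $z$ is established in SI section C, where \eqref{Tc} determines $T_c$. Parts (a) and (b) follow from Theorem~\ref{main}(b) with $f=-z$ and $f=z$.

In (c) the event $\{T\le T_c\}$ belongs to $\cF_0$. Hence \eqref{eff} remains valid after conditioning on this event or on its complement. On the complement the date is disclosed and $\hat T=T$. On the event itself the policy is silence with a nonconstant date, so (a) gives a strict improvement.
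\end{proof}

For $R\le\sqrt3$, part (b) covers every prior, and full disclosure is best for both welfare and infections. For $R>\sqrt3$, part (c) covers every prior with a positive density on $(0,\infty)$, including all the gamma distributions of \cite{SMYT}. The two objectives then disagree.

\subsection*{The best announcement for a highly contagious disease}

For quadratic cost, complete isolation for a time $1/R^2$ costs as much as one infection. We measure the date in this unit, $T=\Theta/R^2$, fix the law of $\Theta$, and let $R$ grow. The high-cost limit is taken first.

\begin{theorem}\label{large}
Let the cost be quadratic. Let $\Theta$ have a positive log-concave density on $(0,\infty)$, with $\E\Theta\ne1$. Put $\theta^*=\infty$ if $\E\Theta<1$. Otherwise define $\theta^*>1$ by $\E[\Theta\mid\Theta\le\theta^*]=1$. Then
\[
\lim_{R\to\infty}\ \inf_{\text{all policies}}\cI_\infty=\PP(\Theta>\theta^*).
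\]
This limit is attained by the single announcement that states only whether $\Theta\le\theta^*$. Under full disclosure, $\cI_\infty$ tends to the strictly larger value $\PP(\Theta>1)$.
\end{theorem}

\begin{proof}
By \eqref{quad}, $X\le2R$ and $G\le R^2-1$. Hence \eqref{limit} gives
\begin{equation}\label{crude}
1-z(\hat T)\le2R\int_0^T\frac{\mathrm dt}{\omega_t},\qquad
\omega_t\ge1-(R^2-1)\,\E[T-t\mid\cF_t]\quad(t<T).
\end{equation}

\emph{Full disclosure.} For a known date $u/R^2$ with $u<1$, \eqref{crude} gives $1-z(u/R^2)\le2u/(R(1-u))$. For $u>1$, the inequality $tG(z(t))<1$ gives $z(u/R^2)<1/(R\sqrt{1-1/u})$. So $z(u/R^2)$ tends to $1$ for $u<1$ and to $0$ for $u>1$. Therefore $1-\E z(T)\to\PP(\Theta>1)$.

\emph{Lower bound.} We may suppose that $\theta^*<\infty$. Fix $1<u<\theta^*$. Under any policy, Theorem~\ref{main}(b) gives
\[
\PP(R^2\hat T\le u)\le\frac{\E(\theta^*-R^2\hat T)^+}{\theta^*-u}
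\le\frac{\E(\theta^*-\Theta)^+}{\theta^*-u}
=\frac{\theta^*-1}{\theta^*-u}\,\PP(\Theta\le\theta^*).
\]
Also $\E z(\hat T)\le\PP(R^2\hat T\le u)+z(u/R^2)$. Let $R\to\infty$ and then $u\downarrow1$.

\emph{Attainment.} It suffices to show that expected infections on $\{\Theta\le\theta^*\}$ tend to zero. Let $\nu$ be the hazard rate of $\Theta$ conditioned on this event, and let
\[
\mu(u)=\E[\Theta-u\mid u<\Theta\le\theta^*],\qquad\text{so that}\qquad \mu'=\nu\mu-1 .
\]
On this event, \eqref{crude} reads $\omega_t\ge1-(1-R^{-2})\mu(R^2t)$. A log-concave density has a nondecreasing hazard rate \cite{BB}.

If $\E\Theta<1$, there is no conditioning. Then $\nu\mu\le1$, so $\mu\le\E\Theta$ and $\omega\ge1-\E\Theta$. By \eqref{crude}, $\cI_\infty=O(1/R)$.

If $\E\Theta>1$, conditioning multiplies the hazard rate by the strictly increasing factor $\PP(\Theta>u)/\PP(u<\Theta\le\theta^*)$. So $\nu$ is strictly increasing, and $\nu\mu<1$ on $(0,\theta^*)$ and in the limit $u\downarrow0$. Since $\mu(0)=1$, there is $\eta>0$ with $\mu(u)\le1-\eta u$ on $[0,\theta^*)$. On $\{\Theta\le\theta^*\}$ it follows that
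\[
1-z(\hat T)\le\frac2R\int_0^{\theta^*}\frac{\mathrm du}{\max(\eta u,R^{-2})}
=O\Big(\frac{\log R}{R}\Big).\qedhere
\]
\end{proof}

The effect of communication can thus be large. If $\Theta$ is exponential with mean $0.9$, expected infections tend to zero under silence and to $e^{-10/9}\approx0.33$ under full disclosure. In this regime people either isolate until the vaccine arrives or give up, much like the agent of Ely and Szydlowski \cite{ES}. The rule of pooling dates until the audience is just willing to persist is the classical one of \cite{KG,GK}. What Theorem~\ref{main} adds is that no dynamic policy does asymptotically better in the epidemic equilibrium.

\section*{Conclusion and discussion}

We have shown that, at high infection cost, withholding information about the vaccination time acts on welfare and final size as a mean-preserving contraction of that time. Comparing full disclosure with all dynamic communication policies then comes down to the curvature of two functions computed for known dates.

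This supports the recommendation of \cite{SMYT} in one respect and reverses its rationale in another. An authority that knows the date and wants to maximise welfare should announce it at once. It should not expect fewer infections as a matter of course. In the setting of Theorem~\ref{infect}(a), replacing the random date by its mean lowers infections, in line with the benefit of sharp distributions reported in \cite{SMYT}. Disclosing the random date raises them.

The change of curvature also offers an explanation for an observation in \cite{SMYT}. With $R=4$ and $\alpha=400$, the distributions studied there gave nearly the same expected number of vaccinations at a mean date of about $20$ recovery times. Numerical evaluation of \eqref{Tc} for $R=4$ gives $T_c\approx0.049$, so that $\alpha T_c\approx20$. This agreement is only indicative. The limit omits the initial growth phase of several recovery times, and our constant $C$ is too crude to make \eqref{error} useful at these parameters.

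Several questions remain open. We have not found the policy that minimises infections at fixed $R>\sqrt3$ for a general prior. We do not claim that full disclosure is exactly optimal for welfare at finite $\alpha$, or that it remains optimal with discounting. Finally, Proposition~\ref{partial} shows that an authority with incomplete knowledge faces a different problem. Equation \eqref{eff} and Theorem~\ref{main} apply to every policy available to such an authority and give a starting point for it.

\section*{Supporting Information}
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\subsection*{A. Best responses and existence of equilibria}

\begin{proof}[Proof of Lemma~\ref{best}]
Put $\Lambda_t=R\int_0^{t\wedge T}j\dd u\le R$. Give the bounded adapted c\`adl\`ag processes the norm $\|\sup_te^{2\Lambda_t}|w_t|\|_\infty$. The function $g$ is $R$-Lipschitz, and $\int_t^\infty e^{-2\Lambda}\dd\Lambda\le\frac12e^{-2\Lambda_t}$. So the right side of \eqref{w} is a contraction with constant $1/2$, and it has a unique fixed point. On $[0,T]$ this satisfies
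\begin{equation}\label{dw}
\mathrm dw=g(jw)\dd t+\mathrm dN,\qquad w_T=1,
\end{equation}
with a bounded martingale $N$.

For any strategy $\kappa$, the product rule applied to $\psi(1-w)$ gives, on $\{t\le T\}$,
\[
\E\Big[\int_t^T\!\psi\,[c(\kappa)+\kappa j]\dd u\,\Big|\,\cF_t\Big]
=\psi_t(1-w_t)+\E\Big[\int_t^T\!\psi\,[c(\kappa)+\kappa jw-g(jw)]\dd u\,\Big|\,\cF_t\Big].
\]
The last integrand is nonnegative and vanishes exactly when $\kappa=K(jw)$. At $t=0$ this identifies the best response and its utility. Taking $\kappa=K(jw)$ shows that $w_t\le1$. For $\kappa=R$ the left side is $\E[\psi_t-\psi_T\mid\cF_t]\le\psi_t(1-e^{-R})$, so $w_t\ge e^{-R}$.
\end{proof}

\begin{proposition}
For all $\alpha>0$ and $0<i_0<1$, every single announcement has a Nash equilibrium.
\end{proposition}

\begin{proof}
Fix a message and let $\pi(t)=\PP(T>t\mid\xi)$, which is integrable for almost every message. Let $\mathcal J$ be the set of functions $j:[0,\infty)\to[0,\alpha]$ with integral at most one and Lipschitz constant at most $R\alpha^2$. It is convex, and compact for locally uniform convergence.

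For $j\in\mathcal J$, the contraction above solves
\[
\pi(t)(1-w(t))=\int_t^\infty\pi\,g(jw)\dd u,
\]
where we put $w=1$ wherever $\pi=0$. This is \eqref{w} on $\{t<T\}$, conditional on the message, so $0<w\le1$. For two inputs $j$ and $\tilde j$, Gronwall's inequality gives
\[
\pi(t)\,|w(t)-\tilde w(t)|\le Re^R\int_0^\infty\pi\,|j-\tilde j|\dd u .
\]
Hence convergence in $\mathcal J$ implies bounded pointwise convergence of $k=K(jw)$. Solving \eqref{sir} on $[0,\infty)$ with this $k$ therefore defines a continuous map of $\mathcal J$ into itself. It has a fixed point by the Schauder--Tychonoff theorem.

The map is measurable in the message, being built from limits of Picard iterates. Its fixed points thus form a measurable correspondence with nonempty compact values, which has a measurable selection by the Kuratowski--Ryll-Nardzewski theorem \cite[Ch.~18]{AB}. By Lemma~\ref{best} this selection gives an equilibrium.
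\end{proof}

\subsection*{B. Uniform approximation at high infection cost}

We prove Theorem~\ref{main}(a). The hypotheses give $\log(1/i_0)\ge1$ and $i_0\le1/\alpha\le\delta$. The left side of \eqref{error} is at most $2$. We may therefore assume that $\delta$ is small, and in particular that $s_0>1/R$. Fix an equilibrium, with $k=K(jw)$.

\paragraph{Step 1. Prevalence and overshoot are small.}
If $j\ge e^Rx_0$, then $jw\ge x_0$, so $k=0$ and $j$ decreases. Since $j_0\le1$,
\[
j\le J:=\max(1,e^Rx_0),\qquad i\le J\delta .
\]
Let $H=T\wedge\inf\{t:s_t=1/R\}$. On $\{H<T\}$ put $x=R(s_H-s_T)$, so that $s_T/s_H=1-x$. From $k\le R$ and \eqref{mass},
\[
x+\tfrac12x^2\le-\log(1-x)\le R\int_H^Tj\dd t\le x+Ri_H .
\]
Thus $x\le C\sqrt\delta$, and on every path
\begin{equation}\label{over}
s_H-s_T\le C\sqrt\delta,\qquad \int_H^Tj\dd t\le C\sqrt\delta .
\end{equation}

\paragraph{Step 2. The reproduction number is near one in mean square.}
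On $[0,H]$ let $\epsilon=X(s)-jw$. Since $ks-1=s[K(jw)-K(X(s))]$, we have
\begin{equation}\label{coer}
|ks-1|\le C|\epsilon|,\qquad \epsilon^2\le C\,(ks-1)\,\epsilon .
\end{equation}
The first bound holds because $K$ is Lipschitz. The second holds for $jw\le x_0$ because $K'\le-1/\max c''$ on $(0,x_0)$. For $jw>x_0$ it holds because $ks-1=-1$ and $-J\le\epsilon<0$.

Let $\ell=\log(j/J)\le0$. Then $\dot\ell=\alpha(ks-1)$, and
\[
\alpha\int_0^H(ks-1)\epsilon\dd t=\int_0^HX(s)\dd\ell-\int_0^Hw\dd j .
\]
The process $X(s)$ is nonnegative and nonincreasing, so
\[
\int_0^HX(s)\dd\ell=X(s_H)\ell_H-X(s_0)\ell_0-\int_0^H\ell\dd X(s)\le X(1)|\ell_0|\le C\log(1/i_0).
\]
For the other term we use the product rule and \eqref{dw}. The process $j$ is bounded, continuous and of finite variation. So there is no covariation term, and $\int_0^H j\dd N$ has mean zero. Therefore
\[
-\E\int_0^Hw\dd j=\E\Big[w_0j_0-w_Hj_H+\int_0^Hj\,g(jw)\dd t\Big]\le1+c(0).
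\]
Together with \eqref{coer} this gives
\begin{equation}\label{energy}
\E\int_0^H\epsilon^2\dd t\le C\delta .
\end{equation}
No regularity of the news was used, which is why the final bound is uniform.

\paragraph{Step 3. The process $\phi(s)w$ is nearly a martingale.}
By \eqref{sir}, \eqref{phi} and \eqref{dw},
\[
\mathrm d(\phi(s)w)=b\dd t+\phi(s)\dd N,\qquad
b=\phi(s)\,jw\,\big[\gamma(jw)-ks\,\gamma(X(s))\big].
\]
Before $H$ we have $|b|\le Cj|\epsilon|$, by \eqref{coer} and the Lipschitz continuity of $\gamma$. After $H$ we have $|b|\le Cj$. Since $\int_0^Tj^2\dd t\le J$, the Cauchy--Schwarz inequality, \eqref{over} and \eqref{energy} give $\E(\int_0^T|b|\dd t)^2\le C\delta$.

Put
\[
\tilde M_t=\E[\phi(s_T)\mid\cF_t],\qquad \Delta=\sup_{t\le T}|\tilde M_t-\phi(s_t)w_t| .
\]
As $w_T=1$, the difference $\tilde M_t-\phi(s_t)w_t$ equals $\E[\int_t^Tb\dd u\mid\cF_t]$. Its absolute value is at most the martingale $\E[\int_0^T|b|\dd u\mid\cF_t]$. Doob's inequality yields the first of the bounds
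\begin{equation}\label{mart}
\E\Delta^2\le C\delta,\qquad |\cW-\E\phi(s_T)|\le C\sqrt\delta .
\end{equation}
The second follows from the first at $t=0$, since $\cW=s_0\E w_0$ and $|s_0-\phi(s_0)|\le Ci_0$.

\paragraph{Step 4. The epidemic follows the reduced equation.}
Let $F=X\phi$. On $[1/R,1]$ we have $\lambda\le F'\le C$, for some $\lambda>0$ that depends only on $R$ and $c$. Define
\[
\tilde\sigma_t=A^{-1}\Big(\int_0^t\frac{\mathrm du}{\tilde M_u}\Big),
\qquad\text{so that}\qquad
\dot{\tilde\sigma}=-\frac{F(\tilde\sigma)}{\tilde M},\quad\tilde\sigma_0=1 .
\]
On $[0,H]$ the sum $y=s+i$ lies in $[1/R,1]$, starts at $1$, and satisfies
\[
\dot y=-j=-\frac{F(s)}{\phi(s)w}+\frac{\epsilon}{w}=-\frac{F(y)}{\tilde M}+r,
\qquad |r|\le C(|\epsilon|+\Delta+\delta).
\]
Since $\tilde M\le1$, the difference $\zeta=y-\tilde\sigma$ solves $\dot\zeta=-\lambda_t\zeta+r$ with $\lambda_t\ge\lambda$ and $\zeta_0=0$. Hence
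\[
|\zeta_H|\le\int_0^He^{-\lambda(H-t)}|r_t|\dd t
\le C\Big[\Big(\int_0^H\epsilon^2\dd t\Big)^{1/2}+\Delta+\delta\Big].
\]
By \eqref{energy} and \eqref{mart}, $\E|s_H-\tilde\sigma_H|\le C\sqrt\delta$. On $\{H<T\}$ we have $s_T\le s_H=1/R<\tilde\sigma_T\le\tilde\sigma_H$. With \eqref{over} we conclude that
\begin{equation}\label{track}
\E|s_T-\tilde\sigma_T|\le C\sqrt\delta .
\end{equation}

\paragraph{Step 5. Comparison with the effective time.}
Let $L=\lambda^{-1}\log(1/\delta)$ and $S=T\wedge L$. Since $(A^{-1})'=-F\circ A^{-1}$ and $F(1/R)=0$,
\begin{equation}\label{tail}
0<A^{-1}(a)-1/R\le e^{-\lambda a}\le\delta\qquad\text{for }a\ge L .
\end{equation}
Let $Z$ be the fixed point of $\Phi_T$, and put
\[
Z_1=\int_0^S\frac{\mathrm dt}{\tilde M_t},\qquad Z_2=\Phi_S(Z).
\]
If $T\le L$, then $Z_1=A(\tilde\sigma_T)$ and $Z_2=Z$. If $T>L$, all four of these quantities are at least $L$. Therefore \eqref{track} and \eqref{tail} give
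\begin{equation}\label{close}
\E|A^{-1}(Z_1)-s_T|\le C\sqrt\delta,\qquad |A^{-1}(Z_2)-z(\hat T)|\le\delta .
\end{equation}
As $\phi$ is Lipschitz, $\E|m(Z_1)-\phi(s_T)|$ and $\E|m(Z_2)-m(Z)|$ are at most $C\sqrt\delta$.

Conditional expectation is a contraction in $L^1$, all denominators are at least $e^{-R}$, and $S\le L$. It follows that
\[
\E|Z_n-\Phi_S(Z_n)|\le CL\sqrt\delta,\qquad n=1,2 .
\]
Lemma~\ref{fix} now gives $\E|h(Z_1)-h(Z_2)|\le CL\sqrt\delta$. Since $A^{-1}=z\circ h$ and $z$ is Lipschitz, \eqref{close} yields
\[
\E|s_T-z(\hat T)|\le C\sqrt\delta\log(1/\delta).
\]
The welfare bound follows from this, \eqref{mart} and $W=\phi\circ z$. \qed

\subsection*{C. The critical time}

Let the cost be quadratic. Since $z''=-\tau''/(\tau')^3$ and $\tau'<0$, the sign of $z''(t)$ is that of $\tau''(z(t))$. Write $\rho=Rs>1$. From \eqref{quad},
\[
\phi''=\frac{\rho^2+2\rho-1}{4s^2}\,\phi>0,\qquad
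\tau''=\phi''A-\frac{G-X'}{X^2}=\phi''B,\qquad B=A-\frac{q(\rho)}{R^2\phi},
\]
where
\[
q=\frac{\rho^2(\rho^2-3)}{Q},\qquad Q=(\rho-1)^2(\rho^2+2\rho-1).
\]
Direct expansion gives
\[
\frac{\rho}{2(\rho-1)}-\frac{\rho+1}{2\rho}\,q=\frac{2\rho}{Q},\qquad
q=1+\frac{\rho^2-4\rho+1}{Q},\qquad Q'=4(\rho-1)(\rho^2+\rho-1).
\]
Using these identities,
\[
\frac{\mathrm dB}{\mathrm ds}
=-\frac1{R\phi}\Big[\frac{\rho}{2(\rho-1)}+q'-\frac{\rho+1}{2\rho}\,q\Big]
=-\frac{4\rho(\rho-1)(3\rho^2-1)}{R\,\phi\,Q^2}<0 .
\]
Moreover $B(1)=-q(R)/R^2$.

If $R\le\sqrt3$, then $B(1)\ge0$, so $B>0$ on $(1/R,1)$. Thus $z$ is strictly convex, and we put $T_c=0$.

If $R>\sqrt3$, then $B(1)<0$, while $B(\sqrt3/R)=A(\sqrt3/R)>0$. So $B$ has exactly one zero $s_c\in(\sqrt3/R,1)$. This zero and the critical time are determined by
\begin{equation}\label{Tc}
T_c=\tau(s_c)=\frac{q(Rs_c)}{R^2}.
\end{equation}
For $t<T_c$ we have $z(t)>s_c$ and hence $z''(t)<0$. For $t>T_c$ we have $z''(t)>0$. \qed

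\subsection*{D. Incomplete knowledge of the vaccination time}

We prove Proposition~\ref{partial}. There are two equally likely scenarios, $n=1,2$, and the signal is the scenario. In scenario $n$ the vaccine arrives at $a+d_n$ with probability $p_n$, and otherwise at $a$. Under either policy the public knows $T$ from time $a$ onwards.

For $1/R<s<1$ and $d>0$, let $y\in(1/R,s)$ solve
\[
\phi(y)\,[A(y)-A(s)]=d .
\]
The left side has $y$-derivative $\tau'(y)-\phi'(y)A(s)<0$ and ranges over $(0,\infty)$. So $y$ is unique and depends smoothly on $(s,d)$. It is the final value of $\sigma$ when $\sigma_a=s$ and the remaining wait is known to be $d$. Put
\[
v(s,d)=1-\frac{\phi(y)}{\phi(s)}\in(0,1),\qquad
\Psi_n(s)=1-p_nv(s,d_n)-\frac{a}{\tau(s)} .
\]
Before time $a$ the martingale $M$ is constant, and $A(\sigma_a)=a/M_0$. If scenario $n$ is published at time zero, then $M_0=\phi(\sigma_a)[1-p_nv(\sigma_a,d_n)]$, so the fixed point condition is $\Psi_n(\sigma_a)=0$. If publication is delayed, the condition is $(\Psi_1+\Psi_2)(\sigma_a)=0$. By uniqueness in Lemma~\ref{fix}, any roots of these equations give the effective time. In both cases $\cW_\infty=\E M_0=\E[a/A(\sigma_a)]$.

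There are $\bar s,d_1,d_2$ with $\partial_s\log v(\bar s,d_1)\ne\partial_s\log v(\bar s,d_2)$. Otherwise $v(s,d)/v(s',d)$ would be independent of $d$. But $v(s,d)/d\to G(s)$ as $d\to0$, and $v(s,d)\to1-\phi(1/R)/\phi(s)$ as $d\to\infty$. These two functions of $s$ would then be proportional. This would make $\phi$ rational, contrary to \eqref{quad}.

For small $\eta>0$ choose $p_n=\eta/v(\bar s,d_n)\in(0,1)$ and $a=(1-\eta)\tau(\bar s)$. Then $\Psi_1(\bar s)=\Psi_2(\bar s)=0$, so the two policies give equal welfare. The slopes
\[
\Psi_n'(\bar s)=-\eta\,\partial_s\log v(\bar s,d_n)+(1-\eta)\frac{\tau'(\bar s)}{\tau(\bar s)}
\]
are distinct, and they are negative when $\eta$ is small.

Now vary $p_1$ alone. By the implicit function theorem, the derivatives of $\cW_\infty$ under early and under delayed publication are
\[
\frac{\Gamma}{2\Psi_1'(\bar s)}\quad\text{and}\quad
\frac{\Gamma}{\Psi_1'(\bar s)+\Psi_2'(\bar s)},
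\qquad\text{where}\quad\Gamma=v(\bar s,d_1)\,(a/A)'(\bar s)>0 .
\]
These differ. A small change of $p_1$ in one of the two directions therefore makes delay strictly better. \qed

\begin{thebibliography}{99}

\bibitem{KM} Kermack WO, McKendrick AG. A contribution to the mathematical theory of epidemics. Proc R Soc Lond A. 1927;115:700--721.

\bibitem{Reluga} Reluga TC. Game theory of social distancing in response to an epidemic. PLoS Comput Biol. 2010;6:e1000793.

\bibitem{RG} Reluga TC, Galvani AP. A general approach for population games with application to vaccination. Math Biosci. 2011;230:67--78.

\bibitem{MT} Makris M, Toxvaerd F. Great expectations: social distancing in anticipation of pharmaceutical innovations. Cambridge Working Papers in Economics 2097; 2020.

\bibitem{ERT} Eichenbaum MS, Rebelo S, Trabandt M. The macroeconomics of epidemics. Rev Financ Stud. 2021;34:5149--5187.

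\bibitem{PT} Phelan T, Toda AA. Optimal epidemic control in equilibrium with imperfect testing and enforcement. arXiv:2104.04455; 2021.

\bibitem{DV} Doebeli C, Vladimirsky A. Partial health status observability and time horizon uncertainty in mean-field game epidemiological models. arXiv:2604.04305; 2026.

\bibitem{Nash} Schnyder SK, Molina JJ, Yamamoto R, Turner MS. Nash epidemics. arXiv:2407.04366; 2024.

\bibitem{OR} Olson CD, Reluga TC. Social distancing equilibria in games under conventional SI dynamics. arXiv:2603.12107; 2026.

\bibitem{SMYT} Schnyder SK, Molina JJ, Yamamoto R, Turner MS. Rational social distancing in epidemics with uncertain vaccination timing. PLOS ONE. 2023;18:e0288963. arXiv:2305.13618.

\bibitem{KG} Kamenica E, Gentzkow M. Bayesian persuasion. Am Econ Rev. 2011;101:2590--2615.

\bibitem{VGW} de V\'ericourt F, Gurkan H, Wang S. Informing the public about a pandemic. Manage Sci. 2021;67:6350--6357.

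\bibitem{LZ} Liu S, Zhu Q. EPROACH: a population vaccination game for strategic information design to enable responsible COVID reopening. arXiv:2110.06881; 2021.

\bibitem{ES} Ely JC, Szydlowski M. Moving the goalposts. J Polit Econ. 2020;128:468--506.

\bibitem{MS} Morris S, Shin HS. Social value of public information. Am Econ Rev. 2002;92:1521--1534.

\bibitem{Gans} Gans JS. The economic consequences of $\hat R=1$: towards a workable behavioural epidemiological model of pandemics. Rev Econ Anal. 2022;14:3--25.

\bibitem{Rachel} Rachel \L. An analytical model of Covid-19 lockdowns. Centre for Macroeconomics discussion paper; 2020.

\bibitem{CT} Crandall MG, Tartar L. Some relations between nonexpansive and order preserving mappings. Proc Amer Math Soc. 1980;78:385--390.

\bibitem{GK} Gentzkow M, Kamenica E. A Rothschild--Stiglitz approach to Bayesian persuasion. Am Econ Rev. 2016;106(5):597--601.

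\bibitem{BB} Bagnoli M, Bergstrom T. Log-concave probability and its applications. Econ Theory. 2005;26:445--469.

\bibitem{AB} Aliprantis CD, Border KC. Infinite Dimensional Analysis. 3rd ed. Springer; 2006.

\end{thebibliography}

\end{document}
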